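# Non-universal edge fluctuations for a directed solid-on-solid model with a defect row

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed solid-on-solid model, independent heights on an $N\times N$ grid are conditioned to increase along rows and columns. When they share a continuous positive density, the back row fluctuates according to the Airy process. We ask what happens when the back row alone has a second density, assuming that the logarithm of the ratio of the two densities is a $C^2$ function of the quantile. The limiting profile of the back row is then given by a concave majorant. At a nondegenerate point where the row stays attached to the surface, its finite dimensional distributions converge, on the Airy scales, to those of a stationary process depending on an explicit parameter $\theta>0$. We construct these processes. The one-point law has right tail $\exp(-(\frac43+o(1))\sqrt\theta\,s^{3/2})$, and is a shifted and rescaled GUE Tracy–Widom law only for $\theta=1$. On a nondegenerate interval where the row detaches, the fluctuations are a Brownian bridge of size $N^{-1/2}$.

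## 1 Introduction

The Airy process [19] describes the edge of many random surfaces, including lozenge tilings of general polygons [2]. One expects a change in the microscopic weights to alter its centring and scale factors, and nothing else. A particularly simple instance is due to Fleming and Forrester [12]. They conditioned a square array of independent, identically distributed heights to increase in both directions. They found the Airy process along the back row for any height density that is continuous and positive at the relevant point.

Their argument is a change of variables, and it needs every site to have the same distribution. Suppose instead that the back row has a distribution of its own. Only $N$ of the $N^2$ sites are affected. However, a correlation length of the Airy process contains of order $N^{2/3}$ heights, and these move together by an amount of order $N^{-2/3}$. A smooth change of density therefore changes the weight of a typical fluctuation by a factor of order one. This suggests that the limit law itself should change, with no tuning of parameters.

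Two kinds of relatives of the Airy process are well known. Finite rank perturbations give the spiked laws and wanderer processes of [3, 1]. These require parameters tuned to a critical value, and the processes are not stationary. The second kind comes from ordered Brownian paths above a wall, each penalized by a multiple of the area beneath it. Equal penalties give a determinantal process [16], which converges at its top edge to the Airy process [11] and the Airy line ensemble [10]. Geometrically growing penalties keep all paths near the wall [7]; see [14] for recent work. We will be led to the penalties $(\theta,1,1,\dots)$. Here the top path recedes from the wall as in the equal case, but the determinantal formulas used in [10, 11] are lost. To our knowledge this limit has not been constructed before.

The model and our smoothness assumption (2.1) are given in Section 2. Section 3 contains rigidity estimates for uniformly distributed heights. In Section 4 we show that the back row barely displaces the others, find its limiting profile, and obtain Brownian fluctuations on nondegenerate intervals of detachment. The main result is Theorem 5.2: at a nondegenerate point of attachment, the finite dimensional distributions converge to those of a stationary ensemble $\mathcal A^\theta$, with $\theta$ given by (2.4). In Section 6 we compute the right tail exponent and conclude that the limit is the Airy process precisely when $\theta=1$.

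## 2 Definition of the model

Give each site $(i,j)$, $1\le i,j\le N$, an independent height $x_{i,j}$, with PDF $h$ if $i<N$ and PDF $g$ on the back row $i=N$. Condition on the heights increasing in both $i$ and $j$. With $H$ the distribution function of $h$, we assume throughout that
$$g(x)=h(x)\,e^{V(H(x))},\qquad V\in C^2[0,1].\tag{2.1}$$
As in [12], apply $H$ to every height. We may then take $h$ uniform on $[0,1]$ and $g=e^V$, and we write $G(x)=\int_0^xe^V$. The resulting law is denoted $\mathbb P_V$, so that $\mathbb P_0$ is the uniform model.

Set $x_{i,j}=0$ if $i\le0$ or $j\le 0$, and set $x_{i,N+1}=1$ for $i\ge1$. The $r$-th largest height on the diagonal through $(N,n)$ is
$$y_r(n)=x_{N+1-r,\,n+1-r}\qquad(r\ge1,\ n\le N),$$
which vanishes for $r>n$.

For $0\le S\le1$ let $u=\sqrt{S(2-S)}$. The profile of the back row of the uniform model, and its two scale factors, are [12]
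$$d(S)=\frac{1+u}2,\qquad \sigma^3=\frac{(1-S)^4}{16u},\qquad \tau=\frac{(1-S)^2u}{2\sigma}.\tag{2.2}$$
For $0<S<1$ they satisfy
$$\tau\,d'(S)^2=2\sigma^2,\qquad \tau^2d''(S)=-2\sigma.\tag{2.3}$$
Put $f=G\circ d$ and
$$\theta(S)=\frac{f''(S)}{G'(d(S))\,d''(S)}=1-\tfrac12(1-S)^2\sqrt{S(2-S)}\;V'(d(S)).\tag{2.4}$$

The two nondegenerate situations mentioned above are as follows.

- A point $S\in(0,1)$ is *attached* if $\theta(S)>0$ and the tangent to $f$ at $S$ lies strictly above $f$ on $[0,1]\setminus\{S\}$.
- An interval $[S_1,S_2]\subset(0,1)$ is *detached* if $\theta(S_1),\theta(S_2)>0$ and some affine function $\ell$ satisfies $\ell\ge f$ on $[0,1]$, with equality exactly at $S_1<S_2$.

Our basic tool is monotonicity.

**Proposition 2.1.** *Let $\Omega$ be a finite set of sites. Consider the PDF proportional to $\prod_{v\in\Omega}e^{W_v(x_v)}$ on increasing arrays with $\alpha_v\le x_v\le\beta_v$. This law is stochastically increasing in the bounds $\alpha_v,\beta_v$ and in the derivatives $W_v'$.*

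*Proof.* Let $p_1,p_2$ be the PDFs for the smaller and larger data, and let $x,x'$ lie in their respective supports. The arrays $x\wedge x'$ and $x\vee x'$ are increasing, and obey the smaller and the larger bounds respectively. The difference of the two functions $W_v$ is nondecreasing, so
$$p_1(x\wedge x')\,p_2(x\vee x')\ge p_1(x)\,p_2(x').$$
This is the Holley–Preston criterion for stochastic domination [20]. $\square$

For example, condition $\mathbb P_V$ on its last row and column, and $\mathbb P_0$ on its first row and column. Comparing the two remaining squares gives the stochastic domination
$$(y_{r+1}(n))_{r,n}\ \text{under }\mathbb P_V\ \preceq\ (y_r(n))_{r,n}\ \text{under }\mathbb P_0.\tag{2.5}$$

Below, $c$ and $C$ are positive constants independent of $N$, and $N$ is large. A probability is *negligible* if it is $O(N^{-K})$ for every $K$. The complementary event then holds *with overwhelming probability* (w.o.p.). We write
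$$\Lambda=\lceil\log^2N\rceil,\qquad \omega_r=(3\pi r/2)^{2/3}.$$

## 3 Estimates for uniformly distributed heights

### 3.1 Counting the heights on a diagonal

Consider the uniform model with $N_1$ rows and $N_2\ge N_1$ columns. By [13], the $\min(N_1,j)$ heights on the diagonal through $(N_1,j)$ form a Jacobi unitary ensemble with weight $y^{|N_1-j|}(1-y)^{N_2-j}$. We need only the symmetric case, with PDF proportional to
$$\prod_{i=1}^n\big(y_i(1-y_i)\big)^{M-n}\prod_{i<j}(y_i-y_j)^2,\qquad 1\le n<M.\tag{3.1}$$
For $M=N$ this is the law of $y_1(n)>\dots>y_n(n)$ under $\mathbb P_0$. Let $\mathcal N(x)$ be the number of points exceeding $x$. With $S=n/M$, put
$$\rho(S,y)=\frac{\sqrt{(u^2/4-(y-1/2)^2)_+}}{\pi y(1-y)},\qquad \Phi(S,x)=\int_x^1\rho(S,y)\,dy.$$
The total mass is $\Phi(S,0)=S$.

Rigidity estimates are familiar in random matrix theory. We need one with a Gaussian tail that is uniform in $n$, so we include a proof. It combines the Jacobi matrix viewpoint of [6] with rational approximation as in [18, 4].

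**Proposition 3.1.** *For the ensemble (3.1) there are absolute constants such that*
$$\Pr\Big(\sup_x|\mathcal N(x)-M\Phi(S,x)|>r\Big)\le e^{-cr^2/\log M}\qquad(r\ge C\log M),\tag{3.2}$$
$$\Pr\big(y_1>d(S)+\epsilon\big)\le M\exp(-cM\sqrt u\,\epsilon^{3/2})\qquad(\epsilon>0).\tag{3.3}$$

*Proof.* Put $a=M-n$, $w=y(1-y)$ and $\zeta=\log(y/(1-y))$, so that $dy=w\,d\zeta$. Let $p_i$ be the orthonormal polynomials for the weight $w^a$. The function $U_i=w^{a/2}p_i$ satisfies the associated Legendre equation, which in this variable reads
$$\frac{d^2U_i}{d\zeta^2}+QU_i=0,\qquad Q=(a+i)(a+i+1)w-\frac{a^2}4 .$$

If $i<n$ and $y\ge d(S)+\epsilon/2$, then $-Q\ge M^2u\epsilon/2$. Since $U_i\to0$ as $\zeta\to\infty$, the maximum principle gives
$$|U_i(\zeta+s)|\le e^{-sM\sqrt{u\epsilon/2}}\,|U_i(\zeta)|\qquad(s\ge0)$$
in this region. There $w$ is decreasing and at most $1/4$. Hence $\int_{d(S)+\epsilon}^1U_i^2\,dy\le \exp(-cM\sqrt u\,\epsilon^{3/2})$. The one-point density is $\sum_{i<n}U_i^2$, and (3.3) follows.

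Now take $i=n$, and let $z(x)$ be the number of zeros of $p_n$ exceeding $x$. On the interval where $Q\ge1$, define the Prüfer angle by $\tan\phi=\sqrt Q\,U_n/U_n'$. It obeys
$$\phi'=\sqrt Q+\frac{Q'}{4Q}\sin2\phi.$$
As $Q$ is unimodal and at most $M^2$, the last term contributes $O(\log M)$. The set where $0\le Q<1$ lies in $|\zeta|\le C\log M$, so by Sturm comparison it holds $O(\log M)$ zeros. The set where $Q<0$ holds at most two. Therefore
$$z(x)=\frac1\pi\int_{\zeta(x)}^\infty\sqrt{Q_+}\,d\zeta+O(\log M)=M\Phi(S,x)+O(\log M).\tag{3.4}$$
In the second equality we replaced $M(M+1)$ by $M^2$. This costs at most $1/2$, because $\frac1\pi\int_{\mathbb R}\sqrt{(A^2w-a^2/4)_+}\,d\zeta=A-a$ for $A\ge a$.

Let $J$ be multiplication by $y$ on $L^2(w^a dy)$, and let $P$ project onto polynomials of degree less than $n$. By [15, Theorem 7], $\mathcal N(x)$ is distributed as a sum of independent Bernoulli variables, whose means are the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $P\chi_{J>x}P$. By the three-term recurrence,
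$$J'=PJP+(1-P)J(1-P)$$
differs from $J$ by an operator of rank two. Its eigenvalues on the range of $P$ are the zeros of $p_n$.

Put $\eta=M^{-3}$, $m=\lceil\log_2(1/\eta)\rceil+1$ and $v=y-x+\eta$. For an integer $s\ge1$ define
$$R=\prod_{l=0}^{m-1}\frac{v+2^{-l}}{v-2^{-l}},\qquad F(y)=\frac{2R^{2s}}{1+R^{2s}}.$$
We have $|R|\ge1$ for $v\ge0$. For $-1\le v\le-\eta$, every factor has modulus at most $1$ and one has modulus at most $1/3$. Thus $F\ge\chi_{y>x}$, and $F\le2\cdot9^{-s}$ on $[0,x-2\eta]$.

The rational function $F$ has degree at most $2sm$ and is bounded on the real line. Partial fractions and the resolvent identity show that $F(J)-F(J')$ has rank at most $4sm$. With $z=z(x-2\eta)$, the min-max principle now gives $\mu_{z+4sm+1}\le2\cdot9^{-s}$. Hence $\mu_{z+i}\le Ce^{-ci/\log M}$, and for $b\ge1$,
$$\log\mathbb E\,e^{b(\mathcal N(x)-z)}\le\sum_{i\ge1}\log(1+e^b\mu_{z+i})\le Cb^2\log M .$$

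Since $\rho\le1/(\pi\sqrt w)$, the function $M\Phi$ changes by $O(1)$ over a distance $2\eta$. Markov's inequality and (3.4) therefore give the upper deviation bound at a fixed $x$. The symmetry $y\mapsto1-y$ gives the lower one. A union bound over a grid of mesh $\eta$ completes the proof. $\square$

### 3.2 Typical positions

For $0<r<n<N$ define $\gamma(r,n)$ by $N\Phi(n/N,\gamma(r,n))=r$, and put $\gamma(r,n)=0$ for $r\ge n$. Proposition 3.1 shows that under $\mathbb P_0$, w.o.p., for all $r\ge1$ and $1\le n<N$,
$$y_r(n)\ge\gamma(r+\Lambda,n),\qquad y_{r+\Lambda}(n)\le\gamma(r,n),\qquad y_1(n)\le d(n/N)+\Lambda N^{-2/3}u^{-1/3}.\tag{3.5}$$

We will need these positions close to the corners too. Let $S=n/N$, $D=\min(n,N-n)$ and $\delta=\sigma(S)N^{-2/3}$. From (2.2), with absolute constants,
$$\frac{d'(S)}N\asymp\delta D^{-1/3},\quad \frac{|d''(S)|}{N^2}\asymp\delta D^{-4/3},\quad \delta D^{2/3}\asymp u(1-S)^2\le1,\quad \frac{\partial\log\delta}{\partial n}=O(1/D).\tag{3.6}$$
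Also
$$\rho(S,d(S)-v)=\frac{\sqrt v}{\pi\sigma^{3/2}}\Big(1+O\Big(\frac v{u(1-S)^2}\Big)\Big).$$
Integrating and inverting gives
$$\gamma(r,n)=d(S)-\delta\,\omega_r\big(1+O((r/D)^{2/3})\big),\qquad 0<r\le cD.\tag{3.7}$$

## 4 The limiting shape

### 4.1 The rows beneath the back row

By (2.5), the back row cannot raise the other heights by more than one place along a diagonal. The harder question is how far it can push them down when $V'<0$. We answer it by raising a barrier in many small steps, in the spirit of [8]. The mechanism is that the outermost rows, having nothing above them, spread out further than rows in the interior can.

**Proposition 4.1.** *Let $p=\lceil N^{0.33}\rceil$. Under $\mathbb P_V$, w.o.p.,*
$$y_r(n)\ge\gamma(r+2\Lambda^2,\,n-p)\qquad\text{for all } r\ge1,\ n\le N.$$

*Proof.* The event is increasing. By Proposition 2.1 we may therefore replace $V$ by $-Lx$ plus a constant, where $L=\max|V'|$. Introduce the events
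$$A_m=\{x_{N,j}\ge\gamma(m,j-p)\text{ for all }j\le N\},$$
$$B_m=\{y_r(n)\ge\gamma(r+m+2\Lambda,\,n-p)\text{ for all }r\ge1,\ n\le N\}.$$
Let $m_0=\lceil N^{0.26}\rceil$. We show that $A_{m_0}$ holds w.o.p., and that $A_m\setminus B_m$ and $B_m\setminus A_{m-1}$ have negligible probability, uniformly for $\Lambda^2\le m\le m_0$. Summing over $m$ then shows that $B_{\Lambda^2}$ holds w.o.p., which suffices.

*Step 1: an initial bound.* Let $\Delta$ be the largest discrepancy $\sup_x|\mathcal N(x)-N\Phi(n/N,x)|$ over the diagonals $n<N$. Note that $1/2\le\Delta\le N$. We have
$$\frac{d\mathbb P_V}{d\mathbb P_0}=\frac{e^{L\Sigma}}{\mathbb E_0e^{L\Sigma}},\qquad \Sigma=\sum_{j=1}^N\big(d(j/N)-x_{N,j}\big).$$
The last bound in (3.5) shows that the denominator is at least $e^{-C\Lambda N^{1/3}}$.

For $j<N$ we have $N\Phi(j/N,x_{N,j})\le\Delta$. If $j>2\Delta$ this forces $x_{N,j}>1/2$. Since $\rho\ge c\sqrt{u(d-y)}$ on $[1/2,d]$, it then gives
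$$d(j/N)-x_{N,j}\le C(\Delta/N)^{2/3}u^{-1/3}.$$
The remaining terms of $\Sigma$ total at most $2\Delta+1$. Thus $\Sigma\le CN^{1/3}\Delta^{2/3}$, and by (3.2), for $r\ge\Lambda$,
$$\mathbb P_V(r<\Delta\le r+1)\le\exp\big(C\Lambda N^{1/3}+CN^{1/3}r^{2/3}-cr^2/\log N\big).$$
As $0.26>1/4$, we have $\Delta<m_0$ w.o.p. On this event $x_{N,j}\ge\gamma(m_0,j)$ for all $j<N$. In particular $A_{m_0}$ holds, because $x_{N,j}\ge x_{N,j-p}$.

The same event deals with the corners. Suppose $j=n+p\le N$, with $n\ge1$ and $\min(n,N-n)\le N^{0.46}$. Let $D,\delta$ refer to $n'=n+\lfloor p/2\rfloor$, so that $\lfloor p/2\rfloor\le D\le2N^{0.46}$. By (3.6), (3.7) and the concavity of $d$,
$$x_{N,j}\ge\gamma(m_0,n')\ge d(n/N)+\delta\big(cpD^{-1/3}-Cm_0^{2/3}\big)\ge d(n/N).\tag{4.1}$$
The last inequality holds because $0.33-0.46/3>0.52/3$. These columns therefore satisfy the requirement of every $A_m$. So, trivially, do the columns $j\le p$.

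*Step 2: from $A_m$ to $B_m$.* Let $x'$ be an independent sample of $\mathbb P_0$. Put $m'=m+\Lambda-1$ and $\hat x_{i,j}=x'_{i-m',\,j-m'-p}$. By (3.5), w.o.p. the array $\hat x$ satisfies $B_m$, and also $\hat x_{N,j}\le\gamma(m,j-p)$ for all $j\le N$.

Compare the conditional laws of $x$ and $\hat x$ in the rectangle $m'<i<N$, $m'+p<j\le N$. Both are uniform given their boundary values. On the lower and left boundaries $\hat x=0$, and on the right boundary $x=1$. On the upper boundary, $A_m$ and the bound just stated give $\hat x\le x$. Outside the rectangle, the inequalities in $B_m$ are trivial or follow from $A_m$. Proposition 2.1 now shows that $\mathbb P_V(A_m\setminus B_m)$ is negligible.

*Step 3: from $B_m$ to $A_{m-1}$.* By (4.1) it remains to treat $j=n+p$ with $D=\min(n,N-n)>N^{0.46}$. In particular $D\ge m^{7/4}$. Put
$$k=\lceil\sqrt m\rceil\ge\Lambda,\qquad q=\lceil D^{2/3}\rceil,\qquad \alpha_\pm=\gamma(m+3k,\,n\pm q).$$
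By (3.6) and (3.7),
$$\alpha_\pm=\gamma(m-1,n)\pm\frac{q\,d'(n/N)}N+O(\delta m^{1/6}),\qquad \alpha_+-\alpha_-\asymp\delta\sqrt q.\tag{4.2}$$
To see this, measure the errors in units of $\delta$. The curvature of $d$ contributes $O(1)$, and the change in $\omega$ contributes $O(km^{-1/3})$. The change in $\delta$ contributes $O(m^{2/3}D^{-1/3})$, and the remainder in (3.7) contributes $O(m^{4/3}D^{-2/3})$.

Consider the block formed by the last $k$ rows and the columns $j-q+1,\dots,j+q-k$. Condition on all heights outside it. On $B_m$ we have $y_k(j\pm q)\ge\alpha_\pm$, and both of these sites lie outside the block. The heights bordering the block on the left are then at least $\alpha_-$, and those on the right at least $\alpha_+$.

Lower these boundary values to $\alpha_-$ and $\alpha_+$, remove the constraint from the row beneath, and give all $k$ rows the weight $e^{-Lx}$. Each operation lowers the block stochastically. All its sites now have the same distribution, so the change of variables of [12] applies. The block becomes the image of the uniform $k\times(2q-k)$ model under an increasing map $\Psi$ with
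$$\Psi(v)\ge\alpha_-+v(\alpha_+-\alpha_-)-C(\alpha_+-\alpha_-)^2.$$
The last term is $O(\delta)$ by (3.6).

In this uniform model, the height corresponding to $(N,j)$ is the largest point of (3.1) with $M=q$ and $n=k$. We have
$$q\,\Phi\big(k/q,\ \tfrac12+\tfrac14\sqrt{k/q}\big)\ge ck.$$
By (3.2), the height therefore exceeds $\frac12+\frac14\sqrt{k/q}$ w.o.p. Using (4.2), on $B_m$ and outside an event of negligible probability,
$$x_{N,j}\ge\gamma(m-1,n)+\delta\big(cm^{1/4}-Cm^{1/6}\big)\ge\gamma(m-1,n).$$
A union bound over $j$ completes the proof. $\square$

### 4.2 The back row

Put $\xi_j=G(x_{N,j})$ and $o_j=G(x_{N-1,j})$. Given the other rows, $\xi$ is uniform on increasing sequences between $\xi_0=0$ and $\xi_{N+1}=1$ that lie above the obstacle $o$. From (2.5) and (3.5), w.o.p.,
$$o_j\le f(j/N)+C\Lambda N^{-2/3}(N/j)^{1/6}\qquad(1\le j\le N).\tag{4.3}$$
From Proposition 4.1 and (3.7), w.o.p., for $j/N$ in any fixed compact subset of $(0,1)$,
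$$\xi_j\ge f(j/N)-C\Lambda^2N^{-2/3}.\tag{4.4}$$
An upper bound comes from comparison with the back row of a larger uniform model.

**Proposition 4.2.** *Let $s_0$ lie in a fixed compact subset of $(0,1)$. Let $\ell$ be affine, with slope in a fixed compact subset of $(0,\infty)$. Suppose $N^{-0.3}\le\kappa\le1$ and $f(s)\le\ell(s)-\kappa(s-s_0)^2$ on $[0,1]$. Then, w.o.p. and uniformly in these data,*
$$\xi_j\le\ell(j/N)+C\Lambda\kappa^{-1/3}N^{-2/3}\qquad(1\le j\le N).$$

*Proof.* Let $K=\lceil C_0/\kappa\rceil$, and let $x'$ be an independent uniform model of size $M=2KN$. Choose an increasing affine map $\mathcal T$ such that
$$\beta(s)=\mathcal T\big(d(\tfrac12+\tfrac s{2K})\big)$$
is tangent to $\ell$ at $s_0$. The slope of $\mathcal T$ is of order $K$, and $-C/K\le\beta''\le0$. For $C_0$ large we therefore have $f+\frac\kappa2(s-s_0)^2\le\beta\le\ell$ on $[0,1]$.

With $E=C_1\Lambda K^{1/3}N^{-2/3}$, put
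$$\xi_j'=\mathcal T(x'_{M,KN+j})+E,\qquad o_j'=\mathcal T(x'_{M-1,KN+j})+E.$$
For $C_1$ large, (3.5) and (3.7) place both between $\beta(j/N)+E/2$ and $\beta(j/N)+2E$ for $0\le j\le N$, w.o.p. Thus $\xi'_0\ge0$ and $\xi'_{N+1}\ge1$.

Moreover $o'\ge o$ by (4.3). The error there is absorbed by $E/2$ when $j/N\ge s_0/2$, and by $\frac\kappa2(j/N-s_0)^2$ otherwise. Proposition 2.1 shows that $\xi$ is conditionally dominated by $\xi'$. $\square$

Let $S$ be attached, and let $\ell_{s_0}$ be the tangent to $f$ at $s_0$. The function $(\ell_{s_0}(s)-f(s))/(s-s_0)^2$ extends continuously to $(s_0,s)\in(0,1)\times[0,1]$, and is positive when $s_0=S$. So Proposition 4.2 applies with a fixed $\kappa$ to every $s_0=j/N$ in a neighbourhood of $S$. In that neighbourhood, w.o.p.,
$$x_{N,j}\le d(j/N)+C\Lambda N^{-2/3}.\tag{4.5}$$

**Proposition 4.3.** *Let $\hat f$ be the least concave majorant of $f$ on $[0,1]$. For $0<s<1$, we have $G(x_{N,\lfloor Ns\rfloor})\to\hat f(s)$ in probability. If $[S_1,S_2]$ is a detached interval with line $\ell$, then, in finite dimensional distributions on that interval,*
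$$\sqrt N\,\big(G(x_{N,\lfloor Ns\rfloor})-\ell(s)\big)\to\ell'\,\mathbb B(s),$$
*where $\mathbb B$ is a standard Brownian bridge on $[S_1,S_2]$.*

*Proof.* A supporting line to $\hat f$ at $s$ has positive slope. Raise it by a small constant $\kappa$ and apply Proposition 4.2 to obtain the upper bound. For the lower bound, $\hat f(s)$ is approximated by chords of $f$ with endpoints in $(0,1)$. Apply (4.4) at the endpoints. Between them, removing the obstacle shows that $\xi$ dominates uniform order statistics, which follow the chord.

For a detached interval we have $\ell(s)-f(s)\ge c\min_i(s-S_i)^2$. Proposition 4.2 therefore applies with $s_0=S_1$, $\kappa=N^{-0.3}$ and the line $\ell(s)+\kappa(s-S_1)+N^{-0.55}$. It applies similarly at $S_2$, with the line $\ell(s)+\kappa(S_2-s)+N^{-0.55}$. Put $j_i=\lfloor NS_i\rfloor$. Together with (4.4), this gives $|\xi_{j_i}-\ell(j_i/N)|\le2N^{-0.55}$ w.o.p.

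Between $j_1$ and $j_2$, the row thus dominates uniform order statistics with endpoints $\ell(j_i/N)-N^{-0.52}$. It is dominated by those with endpoints $\ell(j_i/N)+N^{-0.52}$, conditioned to avoid the obstacle. At a distance $vN$ from the nearer endpoint, the order statistics are within $\Lambda\sqrt{v/N}$ of their means, w.o.p. Uniformly in $v$,
$$\Lambda\sqrt{v/N}+C\Lambda N^{-2/3}<N^{-0.52}+cv^2 .$$
By (4.3), the conditioning event therefore has probability tending to one. Both bounds converge to the stated bridge, by the central limit theorem for order statistics. $\square$

A path leaving the edge along a tangent is familiar from the tangent method [9], where one of its endpoints is displaced. Here the endpoints stay fixed, and the change of distribution causes the departure.

## 5 Scaled limits at an attached point

### 5.1 Brownian paths with area penalties

Fix $\theta>0$, and put $\theta_1=\theta$ and $\theta_r=1$ for $r\ge2$. Consider
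$$\mathcal H=\sum_{r=1}^k\Big(-\frac{\partial^2}{\partial z_r^2}+\theta_rz_r\Big)\qquad\text{on } z_1>\dots>z_k>-\omega_k,\tag{5.1}$$
with Dirichlet boundary conditions. The potential is confining, so there is a lowest eigenvalue $E_k(\theta)$ with a positive normalized eigenfunction $\psi$. Let $Y^{k,\theta}$ be the stationary diffusion with one-time PDF $\psi^2$ and generator $\sum_r(\partial_r^2+2(\partial_r\log\psi)\partial_r)$.

Write $-a_r$ for the zeros of the Airy function, so that $a_r=\omega_r+o(1)$. For $\theta=1$, the function $\psi$ is a Slater determinant and
$$E_k(1)=\sum_{r\le k}(a_r-\omega_k).\tag{5.2}$$

By a *tilted ensemble* on $[-T,T]$ we mean $k$ independent Brownian bridges of variance $2$ per unit time, weighted by $\exp(-\sum_r\theta_r\int z_r\,dt)$, and conditioned to stay ordered above a given floor. Before the conditioning, the weight amounts to adding $\theta_r(t^2-T^2)$ to the $r$-th bridge. By the Feynman–Kac formula, $Y^{k,\theta}$ given its values at $\pm T$ is a tilted ensemble with floor $-\omega_k$.

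We use three known facts.

1. A tilted ensemble is stochastically increasing in its floor and endpoints, and decreasing in the $\theta_r$ [7, Lemma 1.2].
2. Conditioning a Gaussian measure on a convex set does not increase the variance of any linear functional [5].
3. Marginals of log-concave measures are log-concave, and so is the ground state for a convex potential on a convex domain [5].

### 5.2 Scaled distribution of the heights

Fix an attached point $S$, and let $\sigma,\tau,\theta$ take their values there. With $j_0=\lfloor NS\rfloor$, define
$$X_r(t)=\frac{x_{N+1-r,\,j}-d(j/N)}{\sigma N^{-2/3}}\qquad\text{when } j=j_0+t\tau N^{2/3}\in\mathbb Z,\tag{5.3}$$
and interpolate linearly.

Fix finitely many pairs $(r_i,t_i)$. For two ensembles, let $F_1,F_2$ be the joint distribution functions of their values at these pairs. Write $\operatorname{dist}$ for the Lévy distance, the infimum of $\epsilon>0$ such that
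$$F_1(v-\epsilon\mathbf 1)-\epsilon\le F_2(v)\le F_1(v+\epsilon\mathbf 1)+\epsilon\qquad\text{for all }v.$$
This is a complete metric for weak convergence.

The next proof combines rigidity with a local monotone comparison, a strategy used for tilings in [2].

**Proposition 5.1.** *Uniformly for $\Lambda^{25}\le k\le\Lambda^{100}$, we have $\operatorname{dist}(X,Y^{k,\theta})\le Ck^{-1/4}$.*

*Proof.* Choose $T\in[k^6,2k^6]$ such that $n=T\tau N^{2/3}$ is an integer. Let $Z$ be the tilted ensemble with floor $-\omega_k$ and endpoints $Z_r(\pm T)=-\omega_k+k+1-r$. Let $Z^\pm$ be the tilted ensembles whose floor and endpoints are those of $Z$ moved by $\pm\varphi$, where
$$\varphi(t)=k^{-1/4}+k^2|t|/T.$$

*Step 1: $Z^\pm$ are close to $Z$.* Put $W=\sum_rZ_r(0)$, and let $\nu_b$ be the law of $Z$ reweighted by $e^{bW}$. By the Cameron–Martin formula, $Z^\pm\mp\varphi$ has law $\nu_{\pm k^2/T}$. Each $\nu_b$ is a Gaussian measure with the covariance of the free bridges, conditioned on a convex set. Hence $\operatorname{Var}_{\nu_b}W\le kT$.

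Differentiating in $b$ gives $\|\nu_b-\nu_0\|_{TV}\le|b|\sqrt{kT}$. At $b=\pm k^2/T$ this is at most $k^{-1/2}$. Since $\varphi(t_i)=O(k^{-1/4})$, we obtain $\operatorname{dist}(Z^\pm,Z)\le Ck^{-1/4}$.

*Step 2: $Y^{k,\theta}$ is close to $Z$.* Adding a constant changes the potential in (5.1) to the nonnegative function $\sum_r\theta_r(z_r+\omega_k)$. By (5.2), the lowest eigenvalue is then at most $\max(1,\theta)\sum_{r\le k}a_r$. It follows that
$$\mathbb E\big(Y_1^{k,\theta}(0)+\omega_k\big)\le Ck^{5/3}.$$
With probability $1-O(k^{-1/3})$, the values of $Y^{k,\theta}$ at $\pm T$ thus lie between those of $Z^-$ and $Z^+$. Monotonicity and Step 1 give
$$\operatorname{dist}(Y^{k,\theta},Z)\le Ck^{-1/4}.\tag{5.4}$$
This argument holds for any $T\in[k^6,2k^6]$.

*Step 3: row $N-k$ is an almost flat floor.* We have $x_{N-k,j}=y_{k+1}(j+k)$. By Proposition 4.1, (2.5) and (3.5), w.o.p., for $|j-j_0|\le n$,
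$$\gamma(k+1+2\Lambda^2,\,j+k-p)\le x_{N-k,j}\le\gamma(k-\Lambda,\,j+k).$$
By (3.7), for $|t|\le T$,
$$|X_{k+1}(t)+\omega_k|\le C\big(\Lambda^2k^{-1/3}+N^{-1/300}\big)\le k^{-1/4}.$$
Also $X_1(\pm T)\le C\Lambda$ w.o.p., by (4.5).

Let $X^\pm$ denote the last $k$ rows of the discrete model in this window, scaled as in (5.3), when given the floor and endpoints of $Z^\pm$. By Proposition 2.1, w.o.p. the conditional law of $(X_1,\dots,X_k)$ lies between those of $X^-$ and $X^+$. It remains to compare $X^\pm$ with $Z^\pm$.

*Step 4: coupling the unconditioned rows.* Drop the floor and the ordering between rows. Let $F=G$ for $r=1$, and let $F$ be the identity for $r\ge2$. The image of row $r$ under $F$ is an affine image of uniform order statistics $U_1<\dots<U_{2n-1}$, and the rows are independent.

Write $U_i=\Gamma_i/\Gamma_{2n}$, where $\Gamma_i$ is a sum of $i$ unit exponentials. By [17] there is a standard Brownian motion $\mathcal W$ with
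$$\Pr\Big(\max_{i\le2n}|\Gamma_i-i-\mathcal W(i)|>C\log n+v\Big)\le Ce^{-cv}.$$
So there is a standard bridge $\mathbb B$ on $[0,1]$ such that, outside an event of probability $e^{-N^c}$,
$$U_i=\frac i{2n}+\frac{\mathbb B(i/2n)}{\sqrt{2n}}+O(n^{-2/3}),\qquad \sup|\mathbb B|\le N^{1/20}.$$

For $|t|\le T$ and $|z|\le N^{1/10}$, Taylor's theorem with (2.3) and (2.4) gives
$$F\big(d(j/N)+\sigma N^{-2/3}z\big)=\text{(affine in }t)+F'(d(S))\,\sigma N^{-2/3}\big(z-\theta_rt^2+O(N^{-1/5})\big).$$
The increment of $F$ along the row is $(2n/N)F'(d(S))\,d'(S)(1+O(N^{-1/5}))$. The coefficient of $\mathbb B$ in the scaled row is therefore, to leading order, $\sqrt{2T\tau}\,d'(S)/\sigma=2\sqrt T$.

Put $\eta=N^{-1/10}$. We conclude that, outside an event of probability $e^{-N^c}$, every scaled row is uniformly within $\eta$ of
$$B_r(t)=Z_r^\pm(T)+\theta_r(t^2-T^2)+2\sqrt T\,\mathbb B_r\Big(\frac{t+T}{2T}\Big),$$
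where the $\mathbb B_r$ are independent standard bridges. The Gaussian modulus of continuity covers the times between columns. These $B_r$ are exactly the unconditioned paths defining $Z^\pm$.

*Step 5: restoring the conditioning.* Let $\Pi(v)$ be the probability that all the gaps $B_r-B_{r+1}$, and the gap between $B_k$ and the floor, exceed $v$ throughout $[-T,T]$. The smallest gap is a concave functional of a Gaussian process, so $\Pi$ is log-concave.

Confine each path to within $1/5$ of the translate of the floor through its endpoints. The Cameron–Martin formula and the Brownian small ball bound then give $\Pi(1/2)\ge e^{-CkT^3}$. Since $\Pi\le1$, concavity yields
$$0\le\log\Pi(-2\eta)-\log\Pi(2\eta)\le C\eta kT^3.$$

The quantity $kT^3$ is bounded by a power of $\log N$. The discrete and Brownian conditioning events therefore have a symmetric difference of probability at most
$$\Pi(-2\eta)-\Pi(2\eta)+e^{-N^c}\le N^{-1/20}\,\Pi(0).$$
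Hence $\operatorname{dist}(X^\pm,Z^\pm)\le CN^{-1/20}$. Together with Steps 1 to 3, this proves the proposition. $\square$

The freedom in the choice of $k$ lets us use the solid-on-solid model to construct its own limit.

**Theorem 5.2.** *For every $\theta>0$, the finite dimensional distributions of $Y^{k,\theta}$ converge as $k\to\infty$ to those of a stationary ensemble $\mathcal A^\theta=(\mathcal A_r^\theta(t))_{r\ge1,\,t\in\mathbb R}$. If (2.1) holds and $S$ is attached, then the scaled heights (5.3) converge to $\mathcal A^{\theta(S)}$ in finite dimensional distributions as $N\to\infty$. Every $\theta>0$ occurs for some $V$ and $S$.*

*Proof.* Given $\theta$, take $V'\equiv\lambda$ with $\lambda=3\sqrt3(1-\theta)$. Then
$$\theta(S)=1-\tfrac\lambda2\,u(1-u^2).\tag{5.5}$$
The maximum of $\frac12u(1-u^2)$ on $[0,1]$ is $1/(3\sqrt3)$, attained at $u=1/\sqrt3$. Thus $f''<0$ on $(0,1)$, every point is attached, and $\theta(S)=\theta$ at the maximizing point.

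For large $k$, choose $N$ with $\Lambda=\lfloor k^{1/25}\rfloor$. Proposition 5.1 applies to this model for every $k'\in[k,k^2]$, so
$$\operatorname{dist}(Y^{k,\theta},Y^{k',\theta})\le Ck^{-1/4}.$$
Summing along $k,k^2,k^4,\dots$ extends the bound to all $k'\ge k$. The finite dimensional distributions are therefore Cauchy. Their limits are consistent and stationary, and define $\mathcal A^\theta$.

For general $V$ and attached $S$, apply Proposition 5.1 with $k=\Lambda^{25}$. $\square$

The theorem transfers to the original heights whenever $h$ is continuous and positive at $x_*=H^{-1}(d(S))$. One replaces $d(j/N)$ by $H^{-1}(d(j/N))$ and $\sigma$ by $\sigma/h(x_*)$ in (5.3). In (2.4) we then have $V'(d(S))=(g/h)'(x_*)/g(x_*)$.

## 6 Non-universality

For $\theta=1$, the process $Y^{k,1}$ is the Dyson Ferrari–Spohn diffusion, shifted down by $\omega_k$ and run at twice its usual speed. By [10, Theorem 1] it converges to the Airy line ensemble. So $\mathcal A_1^1$ is the Airy process, in agreement with [12], and $\mathcal A^1_1(0)$ has the GUE Tracy–Widom law. We now show that the other values of $\theta$ give different laws.

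**Proposition 6.1.** *The law of $\mathcal A_1^\theta(0)$ is stochastically decreasing in $\theta$, and for each $\theta>0$,*
$$\lim_{s\to\infty}s^{-3/2}\log\Pr\big(\mathcal A_1^\theta(0)>s\big)=-\tfrac43\sqrt\theta.\tag{6.1}$$

*Proof.* The monotonicity follows from (5.4) and the monotonicity of $Z$.

For the tail, write $Y=Y_1^{k,\theta}$ and $z=Y(0)$. We prove bounds uniform in $k$. The laws of $z$ are log-concave, and are tight in $k$ by Theorem 5.2. A tight family of log-concave laws has uniformly exponential tails, so $\mathbb E|z|\le C$.

*Upper bound.* We use an Agmon-type estimate. Let $E'=\sum_{r<k}(a_r-\omega_k)$, which is the lowest eigenvalue of (5.1) with the first coordinate deleted. Using the $\theta=1$ ground state as a trial function gives
$$E_k(\theta)-E'\le a_k-\omega_k+(\theta-1)\,\mathbb E\,Y_1^{k,1}(0)\le\mu,$$
with $\mu>0$ independent of $k$.

For a bounded Lipschitz function $\chi$ of $z_1$, the quadratic form of $\mathcal H-E_k(\theta)$ at $\chi\psi$ equals $\mathbb E\,\chi'(z)^2$. Discard the kinetic energy of $z_1$, and bound the operator in the other variables below by $E'$. This gives
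$$\mathbb E\,\chi'(z)^2\ge\mathbb E\,(\theta z-\mu)\chi(z)^2.$$
Take $\chi(z)=\exp(\frac23\sqrt{\theta'}\min(z_+,K)^{3/2})$ with $0<\theta'<\theta$. Then $\chi'^2\le\theta'z_+\chi^2$, and so
$$\mathbb E\big((\theta-\theta')z_+-\mu\big)\chi(z)^2\le\theta\,\mathbb E|z|\le C.$$
The factor multiplying $\chi^2$ exceeds $1$ beyond a fixed value of $z$. Hence $\mathbb E\chi^2\le C$ uniformly in $K$ and $k$. It follows that $\Pr(z>s)\le C\exp(-\frac43\sqrt{\theta'}s^{3/2})$.

*Lower bound.* Adding $\varphi(t)=\theta(T-|t|)_+^2$ to the top path preserves all the constraints. By the Cameron–Martin formula, it multiplies the weight of a configuration by
$$\exp\Big(-\tfrac14\int\varphi'^2-\theta\int\varphi-I\Big)=\exp\big(-\tfrac43\theta^2T^3-I\big),$$
where
$$I=2\theta TY(0)-\theta\int_{-T}^TY(t)\,dt.$$
By stationarity, $\mathbb E|I|\le CT$. So for a large constant $b$, the event $\{Y(0)>-b,\ |I|\le bT\}$ has probability at least $1/2$. Therefore
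$$\Pr(z>\theta T^2-b)\ge\tfrac12\exp\big(-\tfrac43\theta^2T^3-bT\big).$$
Choose $\theta T^2=s+b+1$. Letting $k\to\infty$ in both bounds, then $s\to\infty$ and $\theta'\uparrow\theta$, gives (6.1). $\square$

**Corollary 6.2.** *The laws of $\mathcal A_1^\theta(0)$, $\theta>0$, are pairwise distinct. Under (2.1), at an attached point $S$, the height $x_{N,\lfloor NS\rfloor}$ has a GUE Tracy–Widom limit for some centring and positive scaling if and only if $V'(d(S))=0$.*

*Proof.* Distinctness follows from (6.1). If $V'(d(S))=0$, then $\theta=1$ and Theorem 5.2 gives the Tracy–Widom limit.

Conversely, suppose there is such a limit. By Theorem 5.2 and convergence of types, $\mathcal A_1^\theta(0)$ has the law of $a+b\mathcal A_1^1(0)$ for some $a$ and some $b>0$. The laws of $\mathcal A_1^\theta(0)$ and $\mathcal A_1^1(0)$ are stochastically ordered, and the Tracy–Widom law has full support. So $a+(b-1)v$ has constant sign on the real line, which forces $b=1$. A shift does not change the limit in (6.1), and hence $\theta=1$. $\square$

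As an illustration, take uniform heights with back row density proportional to $e^{\lambda x}$ on $[0,1]$. Then $\theta(S)$ is given by (5.5).

- If $\lambda<3\sqrt3$, every $S\in(0,1)$ is attached. Unless $\lambda=0$, the limit law varies along the row and is nowhere Tracy–Widom, however small $\lambda$ is.
- If $\lambda>3\sqrt3$, the function $f$ is concave, then convex, then concave, with $f'(0+)=\infty$ and $f'(1)=0$. There is then exactly one detached interval. Inside it the fluctuations are Gaussian of order $N^{-1/2}$. Outside it they are of order $N^{-2/3}$, with limit $\mathcal A^{\theta(S)}_1$.

We have not determined the limiting fluctuations at points of contact where $\theta(S)=0$, at the endpoints of a detached interval, or at the corners. Nor do we have an explicit formula for the distributions of $\mathcal A^\theta$ when $\theta\ne1$.

## References

1. M. Adler, P. L. Ferrari and P. van Moerbeke, Airy processes with wanderers and new universality classes, *Ann. Probab.* 38 (2010).
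2. A. Aggarwal and J. Huang, Edge statistics for lozenge tilings of polygons, II: Airy line ensemble, arXiv:2108.12874.
3. J. Baik, G. Ben Arous and S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).
4. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
5. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
6. J. Breuer and M. Duits, Universality of mesoscopic fluctuations for orthogonal polynomial ensembles, arXiv:1411.5205.
7. P. Caputo, D. Ioffe and V. Wachtel, Confinement of Brownian polymers under geometric area tilts, arXiv:1809.03209.
8. P. Caputo, F. Martinelli and F. L. Toninelli, Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach, *Commun. Math. Phys.* 311 (2012).
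9. F. Colomo and A. Sportiello, Arctic curves of the six-vertex model on generic domains: the tangent method, *J. Stat. Phys.* 164 (2016).
10. E. Dimitrov and C. Serio, Uniform convergence of Dyson Ferrari–Spohn diffusions to the Airy line ensemble, arXiv:2305.03723.
11. P. L. Ferrari and S. Shlosman, The Airy$_2$ process and the 3D Ising model, arXiv:2209.14047.
12. B. J. Fleming and P. J. Forrester, Fluctuation universality for a class of directed solid-on-solid models, arXiv:1108.5771.
13. B. J. Fleming, P. J. Forrester and E. Nordenstam, A finitization of the bead process, *Probab. Theory Relat. Fields* 152 (2012).
14. S. Ganguly and V. Winstein, Correlation decay in area-tilted line ensembles, arXiv:2608.05089.
15. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Determinantal processes and independence, *Probab. Surv.* 3 (2006).
16. D. Ioffe, Y. Velenik and V. Wachtel, Dyson Ferrari–Spohn diffusions and ordered walks under area tilts, arXiv:1601.04444.
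17. J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, *Z. Wahrsch. Verw. Gebiete* 34 (1976).
18. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).
19. M. Prähofer and H. Spohn, Scale invariance of the PNG droplet and the Airy process, *J. Stat. Phys.* 108 (2002).
20. C. J. Preston, A generalization of the FKG inequalities, *Commun. Math. Phys.* 36 (1974).
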